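# The Value of More Than One Continue Action in Two Regenerative Stopping Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Miller extended the theory of average cost regenerative stopping from one continue action to several, and applied it to two maintenance models. We determine the most that the additional actions can save in each model. In Rosenfield's inspection model, with upper triangular and stochastically monotone deterioration, nonnegative increasing operating costs, and constant inspection and repair costs, the best single inspection interval costs at most $e/(e-1)\approx1.582$ times the optimum. Here the final wait before repair may depend on the last observation. In the replacement-stockage model of Derman and Lieberman, with Miller's linear ordering and holding costs, the best replacement rule which ignores the stock level costs at most $2e^{3/2}/(2e^{3/2}-1)\approx1.126$ times the optimum. Examples show that both constants are best possible.

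## I. Introduction

The basic computational result on stopping problems which restart after each stop is the theorem of Brender [4] and Breiman [3]. It reduces the average cost problem to an ordinary stopping problem in which each period earns a subsidy $\lambda$. In their setting there is only one way to continue. Miller [9] allowed several continue actions, and observed that the monotone stopping theorem then still says when to stop but does not say how to continue. We ask how much is lost if that second decision is avoided, by choosing one continue action and using it in every state.

The question has a concrete meaning in both of Miller's examples. In the model of Derman and Lieberman [5], a continue action is a standard for discarding a unit which performs poorly. With one continue action the standard cannot depend on the number of spares. In the model of Rosenfield [12], a continue action is the time until the next inspection. With one continue action the inspections in a cycle are equally spaced, although any wait may still precede the repair. Under Miller's assumptions, we show that the worst ratio of the restricted optimal cost to the unrestricted optimal cost is exactly

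$$\kappa=\frac{2e^{3/2}}{2e^{3/2}-1}=1.1255\ldots\qquad\text{and}\qquad c=\frac{e}{e-1}=1.5819\ldots$$

respectively. The second ratio is unbounded if stochastic monotonicity is dropped.

Earlier work on these models concerns the structure and computation of optimal policies. For the stockage model see [5], Bell [1], and [9]. State-dependent inspection schedules were studied by Klein [6] and Luss [8]. Ohnishi, Kawai, and Mine [11] gave conditions in a related model under which the optimal intervals shorten as the system deteriorates. Periodic and state-dependent strategies have been compared, for example, by Lam and Yeh [7] and, numerically in a model with imperfect inspections, by Morato et al. [10]. We know of no earlier constant bound on the ratio for either of Miller's models. Guarantees of the same kind for static prices were obtained by Besbes, Elmachtoub, and Sun [2].

Our proof for the inspection model chooses the interval at random. The density $1/(1-u)$ on $[0,1-1/e]$, from which we start, is the one used by Syrgkanis and Tardos [13] for first-price auctions. The main difficulty here is that equally spaced inspections do not occur at the times when the optimal policy obtains its information. Also, the optimal intervals are not assumed to be monotone.

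Section II fixes the notation, and Section III treats the stockage model. Section IV proves the bound for the inspection model. Section V shows that this bound is sharp and that it fails without stochastic monotonicity.

## II. Regenerative Stopping with One Continue Action

A cycle runs from the initial state up to and including the stop action. A policy $\pi$ is a rule for one cycle which is repeated in every cycle. Let $C\ge0$ and $T\ge1$ be the cost and length of a cycle. We consider policies with $E[T]<\infty$. By the renewal reward theorem the average cost is $X_\pi=E[C]/E[T]$. As in [9], put

$$V_\pi(\lambda)=E[C]-\lambda E[T],\qquad\text{so that}\qquad X_\pi=\lambda+\frac{V_\pi(\lambda)}{E[T]}.\tag{1}$$

A policy is *single-action* if it always uses the same continue action. Its choice of when and how to stop is not restricted. Let $X^*$ and $V(\lambda)$ be the infima of $X_\pi$ and $V_\pi(\lambda)$ over all policies. Let $X^1$ and $V^1(\lambda)$ be the infima over single-action policies. From (1),

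$$X^*<\lambda\iff V(\lambda)<0,\qquad\qquad X^1<\lambda\iff V^1(\lambda)<0.\tag{2}$$

To prove $X^1\le\gamma X^*$ it is enough to prove $X^1\le\gamma\lambda$ for each $\lambda>X^*$. Dividing all costs by $\lambda$, we may therefore assume $V(1)<0$ and prove $X^1\le\gamma$.

We write $x^+=\max(x,0)$, and $E[\xi;A]$ for the expectation of $\xi$ times the indicator of $A$.

## III. Replacement and Stockage

We use the formulation of [9, Section IV]. An order for $n\ge1$ units takes one period and costs $K+vn$, where $K,v\ge0$. An installed unit performs at level $s$ with probability $f_s$. While $i$ units are on hand, a period at level $s$ costs $hi+w_s$. Here $h>0$, the $w_s$ are nonnegative and increasing, and $\sum f_sw_s<\infty$.

Under action $a$, a unit of level $s\ge a$ is discarded after one period. Any other unit is kept until it fails, which takes $1/p$ periods on average. The expected service time $t_a$ of a unit and its cost rate $\ell_a\ge0$, excluding holding costs, are given by

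$$t_a=\sum_{s<a}\frac{f_s}{p}+\sum_{s\ge a}f_s,\qquad t_a\ell_a=v+\sum_{s<a}\frac{f_sw_s}{p}+\sum_{s\ge a}f_sw_s .$$

A policy consists of $n$ and actions $a_1,\dots,a_n$, where $a_i$ is used when $i$ units are on hand. Thus

$$V_\pi(\lambda)=K-\lambda-\sum_{i=1}^n t_{a_i}(\lambda-hi-\ell_{a_i}).\tag{3}$$

A single-action policy has $a_1=\dots=a_n$ and may use any $n$.

For $0\le u<\kappa$ define

$$\varphi(u)=\max_{0\le\ell\le u}\frac{2(u-\ell)}{(\kappa-\ell)^2}=\begin{cases}2u/\kappa^2,&u\le\kappa/2,\\[2pt] 1/(2(\kappa-u)),&u\ge\kappa/2.\end{cases}$$

The maximum is at $\ell=(2u-\kappa)^+$. The function $\varphi$ is convex and continuously differentiable, and

$$\int_0^1\varphi(u)\,du=\frac14+\frac12\log\frac{\kappa}{2(\kappa-1)}=1.\tag{4}$$

**Lemma 1.** If $i\ge1$, $\ell\ge0$ and $r=1-hi-\ell>0$, then

$$r\le\Big(\int_{1-hi}^{1-hi+h}\varphi(u)\,du\Big)\sum_{j\ge1}(\kappa-\ell-hj)^+ .$$

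*Proof.* Let $A=\kappa-\ell$, so that $A>h$. If $\theta$ is the fractional part of $A/h$, the sum equals $A(A-h)/(2h)+h\theta(1-\theta)/2$. It is therefore at least $A(A-h)/(2h)$.

For $0\le x\le h$, the choice $\ell+x$ in the definition of $\varphi$ gives $\varphi(1-hi+x)\ge2r/(A-x)^2$. Hence the integral is at least $2rh/(A(A-h))$. The product of the two bounds is $r$. Q.E.D.

**Theorem 1.** In the replacement-stockage model above, $X^1\le\kappa X^*$. No smaller constant is valid for all data.

*Proof.* Let $V_\pi(1)<0$. Suppose first that no term of the sum in (3) is positive at $\lambda=1$. Then the single-action policy which orders one unit and uses $a_1$ also has a negative value at $\lambda=1$, and so $X^1<1$.

Otherwise let

$$U=\max_{i\le n}\;t_{a_i}\sum_{j\ge1}(\kappa-\ell_{a_i}-hj)^+>0 .$$

Use a maximizing action, and order as many units as there are positive terms in its sum. This gives $V^1(\kappa)\le K-\kappa-U$.

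By Lemma 1, each positive term of the sum in (3) at $\lambda=1$ is at most $U$ times the integral of $\varphi$ over $[1-hi,1-hi+h]$. These intervals lie in $[0,1]$ and do not overlap. By (4) the whole sum is at most $U$. Therefore $V^1(\kappa)\le V_\pi(1)<0$, and $X^1<\kappa$. Example 1 proves the second statement. Q.E.D.

**Example 1.** Put $A=1/\varphi'(1)$. Let $\xi$ take values in $[0,1]$ with $\mathrm{Prob}(\xi\le u)=A\varphi'(u)$, so that $\xi$ has an atom at $0$. Then $E(u-\xi)^+=A\varphi(u)$ on $[0,1]$. By convexity, $E(u-\xi)^+\le A\varphi(u)$ on $[1,\kappa)$.

For a large integer $n$ take

$$h=1/n,\qquad p=1/(n+1),\qquad v=0,\qquad K=\kappa+n\kappa^2/2+An^2 .$$

Let the operating cost $w$ of a unit be $\xi$ rounded up to a multiple of $h$. The $i$th term of the sum in (3) is then

$$E[\lambda-hi-w]+nE[\lambda-hi-w;\ \text{the unit is kept}].\tag{5}$$

Consider an action which keeps a unit with probability $q>0$, and let $\ell=E[w\mid\text{kept}]$. We have $q(u-\ell)\le E(u-w)^+\le A\varphi(u)$. Taking $u=(\kappa+\ell)/2$ gives $q(\kappa-\ell)^2\le2A$. Also $\sum_{i\ge1}(y-hi)^+\le ny^2/2$ for $y\ge0$. Hence the terms (5) at $\lambda=\kappa$ add up to at most $n\kappa^2/2+An^2$, whatever the order size. The same is true when $q=0$. Thus $V^1(\kappa)\ge0$ and $X^1\ge\kappa$.

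Now let $\pi$ order $n$ units and keep the $i$th exactly when $w\le1-hi$. At $\lambda=1$ the terms (5) add up to at least

$$-n+n\sum_{i=1}^n\big(A\varphi(1-i/n)-h\big)=An^2-O(n).$$

So $V_\pi(1)\le O(n)$, while $E[T]\ge n^2\,\mathrm{Prob}(\xi=0)$. By (1), $X^*\le1+O(1/n)$.

## IV. Periodic Inspection under Markov Deterioration

We use the formulation of [9, Section V]. The condition of a machine is a Markov chain on $0,1,\dots,N$ with transition matrix $P$. It is observed only at inspections. A period of operation in state $j$ costs $L_j$, and an inspection costs $M$. A repair costs $R$, takes one period, and restores state $0$.

**Assumption 1.** $P_{ij}=0$ for $j<i$, and $P_{ii}<1$ for $i<N$.

**Assumption 2.** $\sum_{j\ge k}P_{ij}$ is nondecreasing in $i$ for every $k$.

**Assumption 3.** $0\le L_0\le\dots\le L_N$, $M>0$, and $R\ge0$.

A *run* is a stretch of operation without observation. A continue action is a run of $\delta\ge1$ periods followed by an inspection. A stop action is a run of $\delta\ge0$ periods followed by a repair. Miller calls these $(\delta-1)$-inspect and $\delta$-repair. A single-action policy thus inspects at ages $d,2d,\dots$ until it takes a stop action, which it may do without inspecting at all.

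Let $z_t=P^tL$, so that $z_t(i)$ is the expected operating cost $t$ periods after state $i$. By Assumptions 1 and 2, if $F$ is a nonincreasing function of the state, then $PF$ is nonincreasing and $PF\le F$. In particular $z_t(i)$ is nondecreasing in both $t$ and $i$.

The *gain* of a policy at rate $\lambda$ is $\lambda$ times its expected operating time, less its expected operating and inspection costs. From state $0$, $V_\pi(\lambda)$ equals $R-\lambda$ minus the gain.

A policy which never inspects, and repairs only after a very long run, shows that $X^1\le L_N$. In proving $X^1\le c$ we may therefore assume that $L_N>c$. We do so through Lemma 4. Gains at rates $1$ and $c$ are then bounded above, since state $N$ is reached in finite expected time.

Let $W(i)$ be the supremum of the gain from state $i$ at rate $1$. Let $U_d(i)$ be the supremum at rate $c$ when only the inspection interval $d$ may be used. By dominated convergence, each is the limit of the corresponding values with a bounded number of inspections. Induction on that number shows that $W$ and $U_d$ are nonincreasing. The optimality equation for $W$ is

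$$W(i)=\max\Big\{B(i),\ \sup_{\delta\ge1}\Big[\sum_{t<\delta}(1-z_t(i))-M+P^\delta W(i)\Big]\Big\},\qquad B(i)=\sum_{t\ge0}(1-z_t(i))^+ .\tag{6}$$

Let $\nu(i)$ be the number of $t\ge0$ with $z_t(i)<1$. This is finite and nonincreasing in $i$, and $\nu(N)=0$. If $\nu(i)=0$, immediate repair is optimal. Otherwise the bracket in (6) is nonincreasing for $\delta\ge\nu(i)$. Thus, as in [9, equation (8)], each state $j$ has an optimal action whose run length satisfies $\delta(j)\le\nu(j)$. We fix these actions and put

$$g(j)=\sum_{t<\delta(j)}(1-z_t(j)).$$

Call $j$ *final* if its action is a stop action. In that case $g(j)=B(j)$. Let $Y_0,Y_1,\dots,Y_\sigma$ be the states observed under this policy, where $Y_\sigma$ is the first final one. By Assumption 1, $E[\sigma]<\infty$. If $Y_0=0$ is not final, iterating (6) gives

$$W(0)=g(0)+E\sum_{k=1}^{\sigma}\big(g(Y_k)-M\big).\tag{7}$$

In (7) each inspection is charged to the run which follows it.

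The plan is to let a policy with interval $d$ imitate the optimal runs of length at least $d$, and then to average over $d$. We begin with the distribution of $d$.

**Lemma 2.** For every $M>0$ there is a random positive integer $d$, with tail $m(n)=\mathrm{Prob}(d>n)$, such that for every integer $\delta\ge M$,

(a) $E[\,c-M/d;\ d\le\delta\,]\ge1-M/\delta$,

(b) $\sum_{n=k}^{2k-1}m(n)\le\delta\,m(\delta)$ for every integer $k\ge1$.

*Proof.* **Case 1: $M\le c$.** Take $m(n)=\beta/n$ for $n\ge1$. Here $\beta=1$ if $M\ge1$, and $\beta=(c-1)/(c-M)$ if $M<1$. In (b) the left side is at most $\beta$ and the right side equals $\beta$.

For $1\le M\le c$ the distribution is fixed and both sides of (a) are affine in $M$. It suffices to check the two endpoints, which we do for all $\delta\ge1$. At $M=1$ we use $c-1/d\ge1$, which holds since $d\ge2$. At $M=c$ we use $E[1/d]=2-\pi^2/6<1/e$. The left side is then at least $c(1-1/\delta)-c/e=1-c/\delta$.

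For $M<1$ the value $d=1$ contributes $(1-\beta)(c-M)=1-M$ to (a). The other values contribute at least $\beta(c-\frac12)(1-1/\delta)$. This is at least $M(1-1/\delta)$, because

$$(c-1)(c-\tfrac12)>.629>c^2/4\ge M(c-M).$$

**Case 2: $M>c$.** Put $b=M/c>1$. Let $u$ have the distribution function

$$f(u)=-\log(1-u)\quad(0\le u\le1/c),\qquad f(u)=1\quad(u\ge1/c).$$

Round $u$ at random to one of its two neighbors in $\{b/n:n\ge1\}$, so that the conditional mean is $u$. Call the result $b/d$. Then $m(n)$ is the mean value of $f$ on $[b/(n+1),b/n]$.

If $u\ge b/\delta$ then $d\le\delta$. If $u<b/\delta$ and $d\le\delta$, then $d=\delta$ and $c-M/d>0$. Since $c-M/d=c(1-b/d)$, the left side of (a) is at least

$$cE[\,1-u;\ u\ge b/\delta\,]=c\,(1/c-b/\delta)=1-M/\delta .$$

For (b), note that $b/\delta\le1/c$ and that $f(u)\ge u+u^2/2$ on $[0,1/c]$. The mean of $u^2$ over an interval is at least the product of its endpoints. Hence

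$$m(\delta)\ge\frac b\delta+\frac{b^2-b}{2\delta(\delta+1)}\ge\frac b\delta .$$

It remains to show that $\sum_{n=k}^{2k-1}m(n)\le b$. This is clear for $k=1$.

Let $k\ge3$ and $b'=49b/48$. For $n\ge3$ and $0\le\theta\le1$ we have $(n+1-\theta)(n+\theta)\le\frac{49}{48}n(n+1)$. Therefore

$$m(n)=\int_0^1f\Big(\frac{b(n+1-\theta)}{n(n+1)}\Big)d\theta\le\int_n^{n+1}f(b'/s)\,ds .$$

The sum is thus at most $b'J(k/b')$, where $J(t)=\int_t^{2t}f(1/s)\,ds$.

Now $J'(t)=2f(1/(2t))-f(1/t)$. For $t\ge c$ this is nonpositive, because $f$ is convex on $[0,1/c]$ and $f(0)=0$. For $t\le c$ it equals $2f(1/(2t))-1$, which is nonincreasing and vanishes at $2t=1/(1-e^{-1/2})$. So $J$ is largest at that point. For $s\ge c$ an antiderivative of $f(1/s)$ is $s\log s-(s-1)\log(s-1)$, and it gives

$$\max J=\log(1+\sqrt e)<.975<48/49 .$$

This settles $k\ge3$.

Finally let $k=2$. Since $m(2)+m(3)\le2$, we may assume $b\le2$. Let $\psi(u)=\int_0^uf$. It equals $u+(1-u)\log(1-u)$ for $u\le1/c$, and $u-1/e$ for larger $u$. The inequality $m(2)+m(3)\le b$ reads

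$$\eta(b)=b^2-6\psi(b/2)-6\psi(b/3)+12\psi(b/4)\ge0 .$$

The function $\eta$ is continuously differentiable. On $[1,2/c)$,

$$\eta''=2-\frac3{2-b}-\frac2{3-b}+\frac3{4-b}<0 .$$

On $(2/c,2]$ we have $\eta''\ge2-2/(3-b)+3/(4-b)\ge1$ wherever it exists. Direct evaluation gives

$$\eta(1)>.11,\qquad \eta(3/2)>.011,\qquad 0<\eta'(3/2)=\log1.024<.024 .$$

Hence $\eta\ge.011-(.024)^2/2>0$ on $[2/c,2]$. By concavity $\eta>0$ on $[1,2/c]$ as well. Q.E.D.

Next we define the credit which interval $d$ receives for each optimal run. Let $\Delta_k=z_k-z_{k-1}\ge0$, and define the following functions of the state:

$$\Gamma_x=\sum_{t<x}\Big(c-\frac Md-z_t\Big),\qquad D_d=\sum_{k=1}^{d-1}\min(k,d-k)\,\Delta_k .$$

The function $\Gamma_x$ depends on $d$. It is the gain from $x$ periods when the inspection cost is spread evenly over time. The function $D_d$ is an allowance for inspecting at the wrong times.

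Call a state $j$ *long* if $g(j)\ge M$ and $\delta(j)\ge d$. Its credit is

$$r_d(j)=\begin{cases}\Gamma_{\delta(j)}(j)-D_d(j),&j\text{ long},\\ -(M-B(j))^+,&j\text{ final and not long},\\ 0,&\text{otherwise.}\end{cases}$$

**Lemma 3.** If $d$ has the distribution of Lemma 2, then $E[r_d(j)]\ge g(j)-M$ for every $j$.

*Proof.* If $g(j)<M$, then $r_d(j)$ is either $0$ or $g(j)-M$, and the result is immediate. Suppose $g(j)\ge M$. Write $\delta=\delta(j)$ and $Z=\sum_{t<\delta}z_t(j)$, so that $g(j)=\delta-Z$. Then $\delta\ge M$, and $r_d(j)=0$ for $d>\delta$. By Lemma 2(a),

$$E[r_d(j)]\ge\delta-M-(1-m(\delta))Z-E[D_d(j);\,d\le\delta].$$

It is enough to show that $E[D_d(j);\,d\le\delta]\le m(\delta)Z$. We have $Z\ge\sum_{k=1}^{\delta-1}(\delta-k)\Delta_k(j)$. Comparing the coefficients of $\Delta_k(j)$, it suffices to prove, for $1\le k<\delta$,

$$E[\min(k,d-k);\ k<d\le\delta]=\sum_{n=k}^{\min(2k,\delta)-1}\big(m(n)-m(\delta)\big)\le(\delta-k)\,m(\delta).\tag{8}$$

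For $2k\le\delta$ this is Lemma 2(b).

For $2k>\delta$, (8) says that the average of $m(k),\dots,m(\delta-1)$ is at most $2m(\delta)$. Since $m$ is nonincreasing, it suffices to prove this for $k_0=\lceil\delta/2\rceil$. By Lemma 2(b),

$$\sum_{n=k_0}^{\delta-1}m(n)=\sum_{n=k_0}^{2k_0-1}m(n)-(2k_0-\delta)m(\delta)\le2(\delta-k_0)m(\delta).$$

Q.E.D.

The next lemma says that the credits can be collected with interval $d$. Let

$$H_d(j)=E\Big[\sum_{k=0}^{\sigma}r_d(Y_k)\ \Big|\ Y_0=j\Big].$$

**Lemma 4.** For all integers $d\ge1$ and $x\ge0$, $\;U_d\ge\Gamma_x+P^xH_d$.

*Proof.* Fix $d$ and drop it as a subscript on $U$, $H$ and $D$. Stopping after a run of length $x$, and inspecting after a run of length $d$, give

$$U\ge\sum_{t<x}(c-z_t)\ge\Gamma_x,\qquad\qquad U\ge\Gamma_d+P^dU.\tag{9}$$

Also $\Gamma_{x+y}=\Gamma_x+P^x\Gamma_y$. Define

$$\varepsilon(i)=\sup_{x\ge0}\big(\Gamma_x(i)+P^xH(i)-U(i)\big)^+ .$$

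This is finite by (9), and we must show that it is zero.

If $\nu(i)<d$, then no state $j\ge i$ is long. Hence $H\le0$ on those states, and $\varepsilon(i)=0$ by (9). From now on suppose $\nu(i)\ge d$. In particular $i<N$.

For $x\ge d$, by (9),

$$\Gamma_x+P^xH=\Gamma_d+P^d(\Gamma_{x-d}+P^{x-d}H)\le\Gamma_d+P^d(U+\varepsilon)\le U+P^d\varepsilon.\tag{10}$$

For $x<d$ put $y=d-x$. We claim that every state $j\ge i$ which is long or final satisfies

$$H(j)\le\Gamma_d(i)-\Gamma_x(i)+P^y(U+\varepsilon)(j).\tag{11}$$

Suppose first that $j$ is long, and write $\delta=\delta(j)$, so that $\delta\ge y$. If $j$ is not final, then

$$H(j)=\Gamma_y(j)-D(j)+P^y(\Gamma_{\delta-y}+P^{\delta-y}H)(j).$$

If $j$ is final, the same formula holds without the term $P^{\delta-y}H$. By the definition of $\varepsilon$ in the first case, and by (9) in the second,

$$H(j)\le\Gamma_y(j)-D(j)+P^y(U+\varepsilon)(j).$$

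Furthermore,

$$\Gamma_y-(\Gamma_d-\Gamma_x)=\sum_{t=x}^{d-1}z_t-\sum_{t=0}^{y-1}z_t=\sum_{k=1}^{d-1}\big[\min(y,d-k)-(y-k)^+\big]\Delta_k\le D .$$

The function $\Gamma_d-\Gamma_x$ is nonincreasing in the state. Hence $\Gamma_y(j)-D(j)\le\Gamma_d(i)-\Gamma_x(i)$, which proves (11) for long $j$.

Suppose next that $j$ is final and not long. Let $\omega_t=(1-z_t(j))^+$. These numbers lie in $[0,1]$ and add up to $B(j)$. For $t<d$ we have $z_t(i)<1$ and $z_t(i)\le z_t(j)$, and so $z_t(i)\le1-\omega_t$. Since $c-1\ge\frac12$ and $0<y\le d$,

$$\Gamma_d(i)-\Gamma_x(i)\ge\frac yd\big((c-1)d-M\big)+\sum_{t=x}^{d-1}\omega_t\ge-\Big(M-\frac d2\Big)^++\sum_{t=x}^{d-1}\omega_t .$$

The first inequality in (9), with a run of length $(\nu(j)-y)^+$, gives

$$P^yU(j)\ge\sum_{t\ge y}\omega_t .$$

The two sums of $\omega_t$ together include every index $t\ge\min(x,y)$, and $\min(x,y)\le d/2$. Thus the right side of (11) is at least

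$$\Big(B(j)-\frac d2\Big)^+-\Big(M-\frac d2\Big)^+\ge-(M-B(j))^+=H(j).$$

This completes the proof of (11).

Let $Q(j,\cdot)$ be the distribution of the first long or final state among $Y_0,Y_1,\dots$ when $Y_0=j$. The states passed over have zero credit, so $H=QH$. The kernel $Q$ never lowers the state and $P^yU$ is nonincreasing, so $QP^yU\le P^yU$. Average (11) with respect to $P^xQ(i,\cdot)$ and use (9). This gives

$$\Gamma_x(i)+P^xH(i)\le\Gamma_d(i)+P^dU(i)+P^xQP^y\varepsilon(i)\le U(i)+P^xQP^y\varepsilon(i).\tag{12}$$

Suppose that $\max\varepsilon>0$, and let $i$ be the largest state attaining the maximum. Then $\nu(i)\ge d$. The kernels in (10) and (12) put mass at most $P_{ii}<1$ on $i$, and the rest on larger states. Therefore

$$\varepsilon(i)\le P_{ii}\,\varepsilon(i)+(1-P_{ii})\max_{j>i}\varepsilon(j)<\varepsilon(i),$$

a contradiction. Q.E.D.

**Theorem 2.** Under Assumptions 1–3, $\;X^1\le\dfrac{e}{e-1}\,X^*$. No smaller constant is valid, even if the state can rise by only one in each period and only state $N$ has an operating cost.

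*Proof.* We may assume that $V(1)<0$ and $L_N>c$. We show that $U_d(0)\ge W(0)$ for some $d$. If state $0$ is final, this holds for every $d$ by (9). Otherwise Lemma 4 with $x=\delta(0)$ gives

$$U_d(0)\ge\delta(0)\Big(c-\frac Md\Big)-\sum_{t<\delta(0)}z_t(0)+E\sum_{k=1}^{\sigma}r_d(Y_k).$$

Average over $d$ with the distribution of Lemma 2. Letting $\delta\to\infty$ in Lemma 2(a) gives $E[c-M/d]\ge1$. So the first two terms together average to at least $g(0)$. By Lemma 3 and (7), the whole right side averages to at least $W(0)$.

Hence $U_d(0)\ge W(0)$ for some $d$, and

$$V^1(c)\le R-c-U_d(0)\le R-1-W(0)=V(1)<0 .$$

By (2), $X^1<c$. Example 2 proves the second statement. Q.E.D.

Theorem 2 retains Miller's stop actions, so the wait before repair may depend on the last observation. A constant bound survives without this freedom.

**Corollary.** Let $X^0$ be the infimum of the average cost over the following two kinds of policies:

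(i) never inspect, and repair at a fixed age;

(ii) inspect at a fixed interval, and repair at once when the observed state reaches a fixed control limit.

Under Assumptions 1–3, $X^0\le2cX^*$.

*Proof.* Let $\lambda>X^1$. We show that $X^0\le2\lambda$. Since $X^0\le L_N$, we may assume $\lambda<L_N$. Some single-action policy has gain greater than $R-\lambda$ at rate $\lambda$.

Its last run contributes no more than the best policy of kind (i), because $z_t(i)\ge z_t(0)$. Its inspected runs contribute no more than the best policy with the same interval and immediate repair. That policy is of kind (ii). Indeed, the net gain of an inspected run is nonincreasing in the state, and the state never decreases, so it is optimal to continue exactly while that gain is positive.

Thus a policy $\pi$ of one of the two kinds has gain greater than $(R-\lambda)/2$. Since costs are nonnegative, its gain at rate $2\lambda$ is at least twice its gain at rate $\lambda$. Hence $V_\pi(2\lambda)<0$. This proves $X^0\le2X^1$, and Theorem 2 applies. Q.E.D.

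We do not claim that the constant in the corollary is best possible.

## V. Two Inspection Examples

In both examples $L_i=0$ for $i<N$. Call a run *safe* if it has probability zero of including a period of operation in state $N$.

**Lemma 5.** Fix $\lambda>0$ and a matrix $P$ satisfying Assumption 1. For all sufficiently large $L_N$, the value $V^1(\lambda)$ is unchanged when only safe runs are allowed.

*Proof.* Since $P^t_{iN}$ is nondecreasing in $t$, its positive values have a minimum $q>0$ over all $i$ and $t$. Let $\mu$ be the largest expected time to reach $N$. From the start of an unsafe run, the remaining gain in the cycle is at most $\lambda\mu-(L_N-\lambda)q$. This is negative for large $L_N$. Replacing the first unsafe run by immediate repair therefore improves the policy, and it remains single-action. Q.E.D.

**Example 2.** Let $n\ge2$, $N=n^2$ and $M=n$. Label state $i$ by its distance $s=N-i$ from failure. Put

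$$S_s=\frac1{c-n/s}\quad(n\le s\le N),\qquad S_{N+1}=0 .$$

In each period the chain either stays where it is or moves one step. The mean time spent at distance $s$ is $K(S_s-S_{s+1})$ for $n\le s\le N$, and is $1$ for $1\le s<n$. Here $K$ is large enough that all the means are at least $1$. Set $R=K+3cN+c$, and choose $L_N$ by Lemma 5 with $\lambda=c$.

Assumptions 1–3 hold. The matrix is bidiagonal, so it is also totally positive of order two, as Rosenfield [12] assumes. A run from distance $s$ is safe exactly when its length is at most $s$.

Consider a safe policy with interval $d$. Let $k$ be its number of inspections in a cycle, so that it operates for at most $kd+N$ periods. Let $\tau_d$ be the time which the unstopped chain spends at distances of at least $d$. Every inspected run begins at such a distance, and so $kd\le\tau_d+N$. The gain at rate $c$ is therefore at most

$$(c-n/d)^+\big(E[\tau_d]+N\big)+cN .$$

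For $n\le d\le N$ we have $E[\tau_d]=KS_d$. For $d<n$ we have $E[\tau_d]\le KS_n+N$ and $(c-n/d)^+\le1/S_n$. For $d>N$ we have $\tau_d=0$. In every case the gain is at most $K+3cN=R-c$. Thus $V^1(c)\ge0$ and $X^1\ge c$.

Now let $\pi$ inspect after $s$ periods when the known distance is $s\ge n$, and repair at once otherwise. Its runs are safe. At rate $1$, each period of a run begun at distance $s$ contributes $1-n/s\ge0$ to the gain. The distance never increases, and the runs cover every period spent at distances of at least $n$. The gain is therefore at least $KI_n$, where

$$I_n=\sum_{s=n}^N(S_s-S_{s+1})\Big(1-\frac ns\Big)=\sum_{s=n+1}^N\frac{n/(s-1)-n/s}{c-n/s}.$$

This is a lower Riemann sum for $1/(c-y)$ on $[1/n,1]$, with mesh at most $1/n$. Hence $I_n\le1$, and $I_n$ tends to $\int_0^1dy/(c-y)=1$.

Since $E[T]\ge KS_n\ge K$, equation (1) gives

$$X^*\le2-I_n+\frac{3cN+c}{K}.$$

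Taking $n$ large and then $K$ large brings $X^1/X^*$ arbitrarily close to $c$.

**Example 3.** This example satisfies Assumptions 1 and 3 but not Assumption 2. Let $N\ge3$, $M=1$, $R=N$, and

$$P_{01}=P_{0N}=\tfrac12,\qquad P_{12}=1-P_{11}=N^{-2},\qquad P_{i,i+1}=1\quad(2\le i<N).$$

Choose $L_N$ by Lemma 5 with $\lambda=1$. A safe run from state $0$ has length at most $1$. So a safe single-action policy either never inspects or has $d=1$. A cycle with $k$ inspections then costs $k+N$ and lasts at most $k+(N-1)+1$ periods. Hence $V^1(1)\ge0$ and $X^1\ge1$.

On the other hand, we may inspect after the first period, then inspect every $N-1$ periods while state $1$ is found, and repair at once when any other state is found. All of these runs are safe. This policy has $E[C]=O(N)$ and $E[T]\ge N^2/2$, so that $X^*=O(1/N)$. Thus without stochastic monotonicity the ratio $X^1/X^*$ is unbounded.
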